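# A smoothing-type algorithm with the optimal dimension-free rate for solvable monotone systems of equalities and inequalities with Hölder Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a smoothing-type Newton algorithm, using no problem constants, for a square system of equalities and inequalities defined by a monotone map. Suppose that the system has a solution and that the Jacobian is globally Hölder continuous with exponent $\nu\in(0,1]$. Then the residual is at most $\varepsilon$ after $O(\varepsilon^{-(4+2\nu)/(2+3\nu)})$ linear systems, which is $O(\varepsilon^{-6/5})$ for a Lipschitz Jacobian. When the dimension is unrestricted, no deterministic or randomized method using function values and Jacobians has a better order. Under a Slater-type condition the iterates converge to a solution, and they do so quadratically if the Jacobian is locally Lipschitz and a local error bound holds. We also prove that the two hypotheses of the global convergence theorem of Zhang and Huang cannot hold together. If their nonsingularity hypothesis replaces monotonicity, solvable systems can require a number of evaluations exponential in the dimension.

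*MSC:* 90C33, 65K05, 65H10, 90C60

*Keywords:* System of equalities and inequalities; Smoothing-type algorithm; Monotone map; Global convergence; Optimal complexity; Local superlinear convergence

## 1. Introduction

Smoothing-type algorithms replace a nonsmooth problem by smooth equations and apply Newton's method to them. Huang, Zhang and Wu [2] used this approach for inequalities. Zhang and Huang [1] extended it to mixed systems and added a nonmonotone line search. Other smoothing functions and continuation schemes appear in [3–5], and monotone inequalities over symmetric cones are treated in [6]. These papers concern asymptotic convergence and local rates.

Global rates are well understood for monotone equations and variational inequalities that have a solution. For a Lipschitz Jacobian, the $O(\varepsilon^{-2/3})$ iteration bound of Monteiro and Svaiter [7] was lowered in [8]. It was then brought to the order $\varepsilon^{-2/5}$, up to logarithms, in [9–11], and this exponent is optimal [9,12].

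In this paper, we study the system

$$f_{\mathcal I}(x)\le 0,\qquad f_{\mathcal E}(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re^n$ is continuously differentiable, $\mathcal I=\{1,\dots,m\}$, $\mathcal E=\{m+1,\dots,n\}$ and $1\le m\le n$. We denote its solution set by $S$ and its residual by
$$r(x):=\|(f_{\mathcal I}(x)_+,f_{\mathcal E}(x))\|.$$
The main theorem of [1] (Theorem 4.1 there) asserts that the iterates are bounded and that their accumulation points lie in $S$. It has two hypotheses.

**(A)** $f'(x)+\mu I$ is nonsingular for all $x$ and all $\mu>0$.

**(B)** Whenever $\|x^k\|\to\infty$ and $\{\mu_k\}$ is nonnegative and bounded, some index $i$ satisfies $\limsup_k (f_i(x^k)+\mu_kx_i^k)=+\infty$ or $\limsup_k \mu_k(f_i(x^k)+\mu_kx_i^k)=-\infty$.

We show that no map satisfies both (Proposition 4.1). The weakest possible substitute for (B) is $S\ne\emptyset$. With (A) alone, this leaves a problem of exponential complexity, even if $\|(f'(x)+\mu I)^{-1}\|\le(1+\delta)/\mu$ for a small fixed $\delta>0$ (Theorem 6.2). The same bound with $\delta=0$ says exactly that $f$ is monotone, and we work in that class.

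The rates of [7–11] do not carry over to it. The set $S$ need not be convex, as $f(x)=(x_1,x_2-\sin x_1)$ with $m=1$ shows. Moreover, a feasible monotone complementarity problem need not be solvable [13]. For monotone $f$, our results are as follows.

- The residuals of our algorithm tend to $\inf r$, with no further assumption.
- If $S\neq\emptyset$ and $f'$ is globally $\nu$-Hölder, then $O(\varepsilon^{-(4+2\nu)/(2+3\nu)})$ linear systems suffice to reach $r\le\varepsilon$. For the starting point $0$, the constant depends only on $\nu$, the Hölder constant, $\|f(0)\|$, and the norm and total slack of one solution.
- This order is optimal, with no logarithmic gap, among dimension-free bounds for randomized methods that evaluate $f$ and $f'$. Thus, for Lipschitz Jacobians, inequalities raise the exponent from $2/5$ to exactly $6/5$.
- Under a Slater-type condition, the algorithm stops at a solution or converges to one. The convergence is superlinear if $f'_{\mathcal E}$ has full row rank at the limit. It is quadratic if $f'$ is Lipschitz and an error bound holds near the limit.

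The second and third statements are the main contribution. We know of no earlier determination of this complexity.

Several of our tools are borrowed. The basic inequality of Section 2 is a quantitative form of an argument of Brézis and Haraux [14]. The outer iteration is Rockafellar's inexact proximal point method [15], and its behavior without solutions goes back to Pazy [16]. The idea of predicting a proximal step and controlling the prediction by second differences comes from [9–11]. We combine it with a doubling and halving rule whose cost carries no logarithmic factor. The local step is a standard regularized Newton step; see [17,18]. The lower bound couples a chain of flat links, as in [9], to a hidden bump, as in [20], and uses the randomization of [19].

Section 2 contains the reformulation and Section 3 the algorithm. Global and local convergence are proved in Sections 4 and 5. Section 6 gives the lower bounds, and Section 7 concludes.

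We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $\mathbf 1$ for a vector of ones. A map $F$ is *$\mu$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, and *monotone* if this holds with $\mu=0$. For $\mu>0$, a continuous $\mu$-strongly monotone map is a bijection of $\Re^n$ [21]. For $\nu\in(0,1]$, we call $F'$ *$(L,\nu)$-Hölder* if $\|F'(x)-F'(y)\|\le L\|x-y\|^\nu$ for all $x,y$. We put

$$\alpha:=\frac{2}{2+3\nu},\qquad \gamma:=\frac{2+3\nu}{4+2\nu}.$$

The symbol $C_\nu$ denotes constants depending only on $\nu$. After a translation of the variables, the starting point is $x^0=0$.

## 2. Smooth reformulation of (1.1)

We use a fixed increasing function of $x_i$ as the slack of the $i$th inequality. Let

$$p(t):=\begin{cases}0,&t\le0,\\ t^2/2,&0\le t\le1,\\ t-1/2,&t\ge1,\end{cases}\qquad \chi(t):=\frac1{1+e^{-t}},\qquad \psi(t):=p(t)+\frac{\chi(t)}m .$$

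Here $p(t)=\phi(1/2,t-1/2)$, where $\phi$ is the smoothing function of [1,2]. Its parameter will stay fixed. Define

$$G(x):=f(x)+(\psi(x_1),\dots,\psi(x_m),0,\dots,0). \tag{2.1}$$

The map $G$ may have no zero even if $S\ne\emptyset$. Part (iii) below takes the place of a zero in the analysis.

**Proposition 2.1.** *Let $f$ be monotone.*

(i) *We have $r(x)\le\|G(x)\|$ for all $x$. If $G(x)=0$, then $x\in S$ and $f_{\mathcal I}(x)<0$.*

(ii) *$G$ is monotone and continuously differentiable. If $f'$ is $(L,\nu)$-Hölder, then $G'$ is $(L+2,\nu)$-Hölder.*

(iii) *Let $\hat x,b\in\Re^n$ satisfy $s:=b_{\mathcal I}-f_{\mathcal I}(\hat x)\ge0$ and $f_{\mathcal E}(\hat x)=b_{\mathcal E}$. Put $\Delta:=(1+\|\hat x\|+\|s\|_1)^2$. Then*

$$\langle G(x)-b,\,x-\hat x\rangle\ge-\Delta\qquad\text{for all }x\in\Re^n. \tag{2.2}$$

**Proof.** Part (i) holds because $\psi>0$. Part (ii) follows from $\psi'>0$ and
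$$|\psi'(t)-\psi'(t')|\le2\min\{1,|t-t'|\}\le2|t-t'|^\nu .$$

For (iii), the monotonicity of $f$ gives

$$\langle G(x)-b,x-\hat x\rangle\ge\sum_{i\in\mathcal I}(\psi(x_i)-s_i)(x_i-\hat x_i).$$

Choose $\tau_i\ge0$ with $p(\tau_i)=s_i$. Then $\tau_i^2\le2s_i+s_i^2$. The product $(p(t)-s_i)(t-\hat x_i)$ can be negative only for $t$ between $\tau_i$ and $\hat x_i$. Since $p$ is $1$-Lipschitz, it follows that for every $t$,

$$(p(t)-s_i)(t-\hat x_i)\ge-\tfrac14(\tau_i-\hat x_i)^2\ge-s_i-\tfrac12s_i^2-\tfrac12\hat x_i^2 .$$

Also $\chi(t)(t-\hat x_i)\ge-1-|\hat x_i|$. The sum is therefore at least
$$-\big(\|s\|_1+\tfrac12\|s\|^2+\tfrac12\|\hat x\|^2+1+\|\hat x\|\big)\ge-\Delta. \qquad\square$$

## 3. A smoothing-type algorithm

We first describe a solver for a continuously differentiable, $\mu$-strongly monotone map $F$, where $0<\mu\le1$. Given $x\in\Re^n$ and $\lambda>0$, the *trial* $(x,\lambda)$ computes $y$, $d$ and $x^+$ from

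$$y:=x-\lambda F(x),\qquad (I+\lambda F'(y))\,d=\lambda(F(x)-F(y)),\qquad x^+:=y+d. \tag{3.1}$$

This is one Newton step from $y$ for the equation $z+\lambda F(z)=x$. The trial is *accepted* if

$$\lambda\|F(x^+)-F(y)-F'(y)d\|\le\tfrac12\|d\|, \tag{3.2}$$

and *rejected* otherwise.

**Procedure 3.1** (*Input: $F$, $\mu$, $x$*).

Step 0. Set $\lambda:=1/\mu$.

Step 1. If $\|F(x)\|\le\mu^2$, return $x$.

Step 2. Make the trial $(x,\lambda)$. If it is accepted, set $x:=x^+$ and make a second trial $(x,\lambda)$. If that is also accepted, set $x:=x^+$ again.

Step 3. If two trials were accepted in Step 2, double $\lambda$. Otherwise halve $\lambda$. Go to Step 1.

One pass through Steps 2 and 3 is a *round*. It is *successful* if $\lambda$ is doubled, and *failed* otherwise.

**Algorithm 3.1** (*A Smoothing-Type Algorithm*).

Step 0. Set $x^0:=0$ and $k:=0$.

Step 1. If $r(x^k)=0$, stop. Otherwise set
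$$\mu_k:=2^{-k},\qquad g_k:=\|G(x^k)\|,\qquad F_k(x):=G(x)+\mu_k(x-x^k).$$

Step 2. Solve $(G'(x^k)+g_kI)\,d^k=-G(x^k)$.

Step 3. If $\|F_k(x^k+d^k)\|\le\mu_k^2$, set $x^{k+1}:=x^k+d^k$. Otherwise let $x^{k+1}$ be the output of Procedure 3.1 for $(F_k,\mu_k,x^k)$.

Step 4. Set $k:=k+1$ and go to Step 1.

We measure work by the number of $n\times n$ linear systems solved, including those of rejected trials. Apart from $f(0)$, each system accounts for one Jacobian and at most two values of $f$.

**Remark 3.1.** Trials have the following properties.

(i) Since $\langle F'(y)q,q\rangle\ge0$, we have $\|(I+\lambda F'(y))q\|\ge\|q\|$ for all $q$. Thus (3.1) has a unique solution.

(ii) Put $v:=F(x)$, $v^+:=F(x^+)$, $u:=F(y)+F'(y)d$ and $\omega:=\|d\|/\lambda$. By (3.1), $x^+=x-\lambda u$ and $\|v-u\|=\omega$. The test (3.2) reads $\|v^+-u\|\le\omega/2$.

(iii) An accepted trial satisfies

$$\|v\|^2-\|v^+\|^2\ \ge\ 2\mu\lambda\|u\|^2+\tfrac34\omega^2\ \ge\ \tfrac14\min\{1,\mu\lambda\}\|v\|^2. \tag{3.3}$$

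Indeed, strong monotonicity gives $\langle v-v^+,u\rangle\ge\mu\lambda\|u\|^2$. The first inequality then follows from
$$\|v\|^2-\|v^+\|^2=2\langle v-v^+,u\rangle+\|v-u\|^2-\|v^+-u\|^2 .$$
The second follows from $\|v\|^2\le2\|u\|^2+2\omega^2$.

**Theorem 3.1.** *If $f$ is monotone, then Algorithm 3.1 is well defined, and*

$$\|F_k(x^{k+1})\|\le\mu_k^2\quad\text{at every iteration.} \tag{3.4}$$

**Proof.** In Step 2 we have $g_k\ge r(x^k)>0$, so the matrix is nonsingular. It remains to show that Procedure 3.1 stops.

By (3.3), its points $x$ stay in a level set of $\|F\|$, which is compact by strong monotonicity. For $\lambda\le1$ we have $\|d\|\le\|F(x)-F(y)\|$, so $y$ and $x^+$ stay in a fixed ball. If $\|F'\|\le B$ on this ball, the left side of (3.2) is at most $2\lambda B\|d\|$. Hence every trial with $\lambda\le\min\{1,1/(4B)\}$ is accepted, and $\lambda$ stays bounded away from zero.

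An infinite execution would therefore contain infinitely many successful rounds. Then (3.3) would give $\|F(x)\|\to0$, contrary to Step 1. □

The next lemma shows that a rejection followed by a successful round forces a large decrease of $\|F\|^2$. This decrease will pay for the search in $\lambda$.

**Lemma 3.1.** *Let $F'$ be $(M,\nu)$-Hölder.*

(i) *The trial $(x,\lambda)$ is accepted if $\lambda M(\lambda\|F(x)\|)^\nu\le1/6$.*

(ii) *Suppose that $(x,2\lambda)$ is rejected, and that two consecutive trials with parameter $\lambda$ are accepted and lead from $x$ to $x''$. Put $\eta:=(\|F(x)\|^2-\|F(x'')\|^2)^{1/2}$. Then $\lambda M(\lambda\eta)^\nu>1/72$.*

**Proof.** We claim that $(x,\lambda)$ is accepted if there are $z$ and $\delta\ge0$ with

$$\|z-y\|\le\delta,\qquad\|z-x+\lambda F(z)\|\le\delta,\qquad\lambda M\delta^\nu\le\tfrac16. \tag{3.5}$$

The affine map $\ell(z):=z-x+\lambda(F(y)+F'(y)(z-y))$ vanishes at $x^+$. By Remark 3.1(i) and the Hölder condition,
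$$\|z-x^+\|\le\|\ell(z)\|\le\delta+\lambda M\delta^{1+\nu}\le2\delta .$$
Thus $\|d\|\le3\delta$. The left side of (3.2) is at most $\lambda M\|d\|^{1+\nu}\le3\lambda M\delta^\nu\|d\|\le\|d\|/2$, which proves the claim.

Part (i) is the case $z=x$, $\delta=\lambda\|F(x)\|$.

For (ii), let $v_0,v_1,v_2$ be the values of $F$ at the three successive points. Let $u_j,\omega_j$ $(j=0,1)$ be the quantities of Remark 3.1 for the two accepted trials. By (3.3), $\eta^2\ge\frac34(\omega_0^2+\omega_1^2)$, so $\omega_0+\omega_1\le2\eta$. Any two of $v_0,u_0,v_1,u_1,v_2$ therefore differ by at most $\frac32(\omega_0+\omega_1)\le3\eta$. Since $x''=x-\lambda(u_0+u_1)$, we obtain

$$\|x''-(x-2\lambda v_0)\|\le6\lambda\eta,\qquad\|x''-x+2\lambda v_2\|\le6\lambda\eta .$$

So the first two conditions of (3.5) hold for the trial $(x,2\lambda)$, with $z=x''$ and $\delta=6\lambda\eta$. That trial is rejected, and hence $2\lambda M(6\lambda\eta)^\nu>1/6$. This implies (ii). □

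**Theorem 3.2.** *Let $F$ be $\mu$-strongly monotone with $0<\mu\le1$, and let $F'$ be $(M,\nu)$-Hölder with $M\ge1$. If the input satisfies $\|F(x)\|\le\mu D$ with $D\ge1$, then Procedure 3.1 solves at most $C_\nu(MD^\nu/\mu)^\alpha$ linear systems.*

**Proof.** Put $\kappa:=MD^\nu/\mu\ge1$. By (3.3), $\|F(x)\|$ never increases. By Lemma 3.1(i), every trial with $\mu\lambda\le1/(6\kappa)$ is accepted. Hence, throughout the procedure,

$$\mu\lambda\ge1/(12\kappa). \tag{3.6}$$

Since $\mu\lambda=1$ initially, the failed rounds outnumber the successful ones by at most $\log_2(12\kappa)$. It suffices to count successful rounds.

For $i\ge0$, let *phase $i$* consist of the rounds that begin with $\|F(x)\|\in(\rho/2,\rho]$, where $\rho:=2^{-i}\mu D$. These rounds are consecutive, and together they reduce $\|F\|^2$ by at most $\rho^2$. A nonempty phase has $\rho>\mu^2$, so $i<\log_2(D/\mu)\le\nu^{-1}\log_2\kappa$.

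Fix a phase and set $t:=\min\{1,(72\cdot2^{-i\nu}\kappa)^{-\alpha}\}$. Since $1/\alpha=1+3\nu/2$,

$$t^{1+3\nu/2}M\rho^\nu/\mu^{1+\nu}\le1/72. \tag{3.7}$$

Call a successful round *long* if its trials use $\mu\lambda\ge t$, and *short* otherwise. By (3.3), a long round reduces $\|F\|^2$ by at least $t\rho^2/16$. The phase therefore has at most $16/t$ long rounds.

Divide the successful rounds of the phase into maximal runs of consecutive rounds. Within a run, $\lambda$ doubles after each round. A run that starts with $\mu\lambda\ge t$ has no short round. A run that starts with $\mu\lambda=t/q$, where $q>1$, has at most $1+\log_2q\le q^2$ short rounds. By (3.6), the first run has at most $1+\log_2(12\kappa)$ of them.

Consider a later run that starts at $x$ with $\mu\lambda=t/q$, $q>1$. The preceding round failed, and it ended with the rejection of $(x,2\lambda)$. Thus Lemma 3.1(ii) applies to the first round of the run. If $\eta\le q\sqrt t\,\rho$, then (3.7) would give

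$$\lambda M(\lambda\eta)^\nu\le\frac t\mu\,M\Big(\frac{t^{3/2}\rho}{\mu}\Big)^\nu\le\frac1{72},$$

contrary to that lemma. Hence $\eta^2>q^2t\rho^2$. So the run reduces $\|F\|^2$ by at least $t\rho^2$ for each of its short rounds, and all later runs together contain at most $1/t$ short rounds.

Phase $i$ thus contains at most
$$17/t+1+\log_2(12\kappa)\le17(72\kappa)^\alpha2^{-i\nu\alpha}+18+\log_2(12\kappa)$$
successful rounds. The sum over the nonempty phases is at most $C_\nu\kappa^\alpha+C_\nu(1+\log\kappa)^2\le C_\nu\kappa^\alpha$. Each round solves at most two systems. □

## 4. Global convergence of Algorithm 3.1

We first explain why the hypotheses of [1] have to be replaced.

**Proposition 4.1.** *No continuously differentiable map $f:\Re^n\to\Re^n$ satisfies both (A) and (B).*

**Proof.** Suppose that both hold, and fix $\mu>0$. Condition (B) with $\mu_k\equiv\mu$ shows that $\|f(x)+\mu x\|\to\infty$ as $\|x\|\to\infty$. By Hadamard's theorem [21], a continuously differentiable map with this property and an everywhere nonsingular Jacobian is onto $\Re^n$.

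Take $\mu_k=k^{-2}$, and choose $x^k$ with $f(x^k)+\mu_kx^k=-k\mathbf 1$. Continuity of $f$ forces $\|x^k\|\to\infty$. For every index, the first quantity in (B) tends to $-\infty$ and the second tends to $0$. This contradicts (B). □

Let $\mathcal B$ be the set of all $b\in\Re^n$ for which the system $f_{\mathcal I}(x)\le b_{\mathcal I}$, $f_{\mathcal E}(x)=b_{\mathcal E}$ is solvable. The following Slater-type condition is needed only in part (iii) of the main theorem.

**Assumption 4.1.** The set $\mathcal B$ contains a neighborhood of $0$ in the linear span of $\mathcal B$.

It holds if the Mangasarian–Fromovitz condition holds at some solution, because all small perturbations of the right-hand side are then solvable [22]. When $\mathcal E=\emptyset$, it just says that $f(x)<0$ for some $x$.

**Theorem 4.1.** *Let $f$ be monotone and continuously differentiable.*

(i) *Algorithm 3.1 stops at a solution of (1.1), or $r(x^k)\to\inf_xr(x)$.*

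(ii) *Suppose that $f'$ is $(L,\nu)$-Hölder and that (1.1) has a solution $x^*$. For $0<\varepsilon\le1$, put*
$$D:=1+\|f(0)\|+\|x^*\|+\frac{(1+\|x^*\|+\|f_{\mathcal I}(x^*)\|_1)^2}{\varepsilon}.$$
*After at most*
$$C_\nu\big((L+2)D^{1+\nu}/\varepsilon\big)^{\alpha} \tag{4.1}$$
*linear systems, the algorithm has stopped at a solution or has reached an iterate $x^K$ such that $\|x^K\|\le190D$ and $r(x^k)\le\varepsilon$ for all $k\ge K$. The bound (4.1) is $O(\varepsilon^{-1/\gamma})$, which is $O(\varepsilon^{-6/5})$ for $\nu=1$.*

(iii) *Suppose that Assumption 4.1 holds. Then $G$ has a zero $\hat x$, and the algorithm stops at a solution or $\{x^k\}$ converges to a zero of $G$. If $\mathcal E=\emptyset$, it stops after finitely many iterations. If $f'$ is $(L,\nu)$-Hölder, the conclusion of (ii) holds with $D:=1+\|f(0)\|+\|\hat x\|$, and (4.1) is then $O(\varepsilon^{-\alpha})$.*

**Proof.** Let $z^k$ be the zero of $F_k$, and put $q^k:=G(z^k)=\mu_k(x^k-z^k)$. Strong monotonicity and (3.4) give

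$$\|x^{k+1}-z^k\|\le\mu_k,\qquad\|G(x^{k+1})-q^k\|\le2\mu_k^2. \tag{4.2}$$

*Part 1. We prove (i).* Assume that the sequence is infinite. Monotonicity of $G$ gives $\langle G(x^k)-q^k,q^k\rangle\ge0$, so

$$\|q^k\|^2+\|G(x^k)-q^k\|^2\le g_k^2 .$$

With (4.2), this yields $g_{k+1}-2\mu_k^2\le\|q^k\|\le g_k$. Hence $g_k$ and $\|q^k\|$ have a common limit $g$. It follows that $G(x^k)-q^k\to0$, and then that $q^{k+1}-q^k\to0$.

By (4.2), $x^{k+1}=x^k-q^k/\mu_k+O(\mu_k)$. Since $\mu_{k+1}=\mu_k/2$, we get
$$\mu_{k+1}x^{k+1}+q^{k+1}=\tfrac12(\mu_kx^k+q^k)+o(1).$$
Therefore $\mu_kx^k+q^k\to0$, that is, $\mu_kx^k=-G(x^k)+o(1)$.

Now let $\hat x$ be arbitrary, and take $b:=(f_{\mathcal I}(\hat x)_+,f_{\mathcal E}(\hat x))$, so that $\|b\|=r(\hat x)$. Multiplying (2.2) at $x=x^k$ by $\mu_k$ gives $g_k^2\le\langle b,G(x^k)\rangle+o(1)$. Hence $g\le r(\hat x)$, and so $g\le\inf r$. Since $r(x^k)\le g_k$, part (i) follows.

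*Part 2. We prove (ii).* We use only that, for some $\hat x$ and $\Delta\ge0$,

$$\langle G(x),x-\hat x\rangle\ge-\Delta\quad\text{for all }x, \tag{4.3}$$

and that $D=R+\Delta/\varepsilon$ with $R:=1+\|f(0)\|+\|\hat x\|$. Proposition 2.1(iii), with $b=0$ and $\hat x=x^*$, provides this.

Taking $x=z^k$ in (4.3) gives

$$\|z^k-\hat x\|^2+\|x^k-z^k\|^2\le\|x^k-\hat x\|^2+2\Delta/\mu_k. \tag{4.4}$$

Both norms on the left are thus at most $A_k:=\|x^k-\hat x\|+\sqrt{2\Delta/\mu_k}$. By (4.2), $\|x^{k+1}-\hat x\|\le A_k+\mu_k$. Induction gives

$$A_k\le\|\hat x\|+\sum_{j<k}\mu_j+\sum_{j\le k}\sqrt{2\Delta/\mu_j}\le\|\hat x\|+2+4\sqrt{\Delta/\mu_{k+1}} .$$

We also have $g_0\le\|f(0)\|+1$ and, by (4.2), $g_{k+1}\le\mu_k(A_k+2\mu_k)$. Consequently,

$$g_k\le\mu_kD_k\quad\text{and}\quad\|x^k\|\le D_k,\qquad\text{where } D_k:=8\big(R+\sqrt{\Delta/\mu_k}\big). \tag{4.5}$$

Let $K$ be the first index with $\mu_K\le\varepsilon/(256D)$. Since $R\le D$ and $\Delta\le\varepsilon D$, for $k\ge K$ we have
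$$r(x^k)\le g_k\le8\mu_kD+8\sqrt{\varepsilon D\mu_k}\le\varepsilon/32+\varepsilon/2\le\varepsilon .$$

For $k\le K$ we have $\mu_k>\varepsilon/(512D)$, and hence $D_k\le8(1+\sqrt{512})D\le190D$. Note that $\|F_k(x^k)\|=g_k$. By (4.5) and Theorem 3.2, the iterations $k<K$ solve at most

$$\sum_{k<K}\Big[1+C_\nu\Big(\frac{(L+2)(190D)^\nu}{\mu_k}\Big)^\alpha\Big]\le C_\nu\Big(\frac{(L+2)D^\nu}{\mu_K}\Big)^\alpha$$

linear systems. This gives (4.1). Finally, $D=O(1/\varepsilon)$ and $(2+\nu)\alpha=1/\gamma$.

*Part 3. We prove (iii).* For $0<\mu\le1$, let $x_\mu$ solve $G(x_\mu)+\mu x_\mu=0$. Every value of $G$ belongs to $\mathcal B$, so $x_\mu$ lies in the span $V$ of $\mathcal B$. For $b\in\mathcal B$, let $x_b$ and $\Delta_b$ be a point and a constant for which (2.2) holds. Then

$$\langle b,x_\mu\rangle\le\Delta_b+\langle b,x_b\rangle+\mu\langle x_\mu,x_b-x_\mu\rangle\le\Delta_b+\langle b,x_b\rangle+\tfrac14\|x_b\|^2 .$$

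By Assumption 4.1, we may take for $b$ small positive and negative multiples of the vectors of a basis of $V$. Thus $\{x_\mu\}$ is bounded, and any accumulation point $\hat x$ as $\mu\downarrow0$ is a zero of $G$.

For every zero $\hat x$, (4.3) holds with $\Delta=0$, so Part 2 gives the complexity statement. The estimates (4.4) and (4.5) did not use Hölder continuity. For an infinite sequence they show that $\{x^k\}$ is bounded, that $g_k\to0$, and that
$$\|x^{k+1}-\hat x\|\le\|x^k-\hat x\|+\mu_k\quad\text{for every zero }\hat x.$$
Any accumulation point $\bar x$ is a zero. The last inequality with $\hat x=\bar x$, together with $\sum\mu_k<\infty$, gives $x^k\to\bar x$.

By Proposition 2.1(i), $f_{\mathcal I}(x^k)<0$ for large $k$. If $\mathcal E=\emptyset$, the algorithm would stop at such a $k$, so the sequence is finite. □

## 5. Local superlinear convergence of Algorithm 3.1

We say that a *local error bound* holds at $\bar x\in S$ if $\operatorname{dist}(x,S)\le c\,r(x)$ for some $c$ and all $x$ near $\bar x$. Put $Z:=G^{-1}(0)$. Although $Z$ is usually much smaller than $S$, the error bound passes from (1.1) to $G$.

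**Lemma 5.1.** *Let $f$ be monotone and let $\bar x\in Z$.*

(i) *If $f'_{\mathcal E}(\bar x)$ has full row rank, then $G'(\bar x)$ is nonsingular.*

(ii) *If a local error bound holds at $\bar x$, then $\operatorname{dist}(x,Z)=O(\|G(x)\|)$ near $\bar x$.*

**Proof.** Let $J:=G'(\bar x)$. If $J^{\mathrm T}q=0$, then $0=\langle q,Jq\rangle\ge\sum_{i\in\mathcal I}\psi'(\bar x_i)q_i^2$, so $q_{\mathcal I}=0$. Hence
$$\ker J^{\mathrm T}=\{0\}\times\ker f'_{\mathcal E}(\bar x)^{\mathrm T}.$$
This proves (i). It also shows that the range of $J$ is $\Re^m\times W$, where $W$ is the range of $f'_{\mathcal E}(\bar x)$.

Let $\Pi$ be the orthogonal projector onto $W$. The map $\tilde G:=(G_{\mathcal I},\Pi f_{\mathcal E})$ into $\Re^m\times W$ has a surjective derivative at $\bar x$. By the implicit function theorem, near $\bar x$,
$$\operatorname{dist}(x,\tilde G^{-1}(0))=O(\|\tilde G(x)\|)=O(\|G(x)\|).$$
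It remains to show that $\Pi f_{\mathcal E}(x)=0$ implies $f_{\mathcal E}(x)=0$ for $x$ near $\bar x$.

Let $x'$ be a point of $S$ nearest to such an $x$. Since $f_{\mathcal I}(\bar x)<0$, the error bound gives $\|x-x'\|\le c\|f_{\mathcal E}(x)\|$. The derivative of $(I-\Pi)f_{\mathcal E}$ is continuous and vanishes at $\bar x$. So, for $x$ close enough to $\bar x$,

$$\|f_{\mathcal E}(x)\|=\|(I-\Pi)(f_{\mathcal E}(x)-f_{\mathcal E}(x'))\|\le\frac{\|x-x'\|}{2c}\le\tfrac12\|f_{\mathcal E}(x)\| .$$

Thus $f_{\mathcal E}(x)=0$. □

**Theorem 5.1.** *Let $f$ be monotone, and suppose that Algorithm 3.1 generates an infinite sequence converging to $\bar x$. (Under Assumption 4.1, every infinite sequence converges.) Assume one of the following:*

(a) *$f'_{\mathcal E}(\bar x)$ has full row rank;*

(b) *$f'$ is Lipschitz continuous near $\bar x$, and a local error bound holds at $\bar x$.*

*Then $x^{k+1}=x^k+d^k$ for all large $k$, so these iterations solve one linear system each. Moreover, $\|x^{k+1}-\bar x\|=o(\|x^k-\bar x\|)$ under (a), and $\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^2)$ under (b).*

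**Proof.** By (3.4), $\bar x\in Z$. Put $\delta_k:=\operatorname{dist}(x^k,Z)$. Then $g_k=O(\delta_k)$, and Lemma 5.1 gives $\delta_k\le c\,g_k$ for some $c$ and all large $k$.

By (4.4) with $\Delta=0$, we have $\|x^k-z^k\|\le\delta_k$. So (4.2) yields $g_{k+1}\le\mu_k\delta_k+2\mu_k^2$, and
$$\delta_{k+1}/\mu_{k+1}^2\le4c\mu_k\,(\delta_k/\mu_k^2)+8c .$$
Since $\mu_k\to0$, it follows that

$$\delta_k=O(\mu_k^2). \tag{5.1}$$

Next, $\|d^k\|=O(\delta_k)$. Under (a), this follows from the nonsingularity of $G'(\bar x)$. Under (b), let $\bar x^k$ be a point of $Z$ nearest to $x^k$. Then $G(x^k)=G'(x^k)(x^k-\bar x^k)+O(\delta_k^2)$, so

$$d^k+x^k-\bar x^k=(G'(x^k)+g_kI)^{-1}\big(g_k(x^k-\bar x^k)+O(\delta_k^2)\big).$$

The inverse has norm at most $1/g_k$, and $\delta_k\le c\,g_k$. Hence the right side is $O(\delta_k)$.

Since $G(x^k)+G'(x^k)d^k=-g_kd^k$, we obtain

$$\|G(x^k+d^k)\|=o(\delta_k)\ \text{ under (a)},\qquad\|G(x^k+d^k)\|=O(\delta_k^2)\ \text{ under (b)}. \tag{5.2}$$

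In both cases, $\|F_k(x^k+d^k)\|=o(\delta_k)=o(\mu_k^2)$ by (5.1). Thus Step 3 accepts $x^k+d^k$ for all large $k$. Now (5.2) gives $\delta_{k+1}=o(\delta_k)$ under (a), and $\delta_{k+1}=O(\delta_k^2)$ under (b). The stated rates follow from
$$\|x^{k+1}-\bar x\|\le\sum_{j>k}\|d^j\|=O(\delta_{k+1}),\qquad\delta_k\le\|x^k-\bar x\|.\qquad\square$$

**Remark 5.1.** The local theorem of [1] assumes that all generalized Jacobians of the map $H(\mu,x,s)$ in [1, (2.4)] are nonsingular at a zero $(0,x^*,s^*)$. This fails whenever $m\ge1$. The first component of $H$ is $\mu$ and the last is $\phi(\mu,s_m)+\mu s_m$, where $\phi(\mu,t)=0$ for $t\le-\mu$. Since $s^*\le0$, the gradients of these components at $(\mu,x^*,s^*-2\mu\mathbf 1)$ tend to the linearly dependent vectors $(1,0,0)$ and $(s_m^*,0,0)$ as $\mu\downarrow0$. In contrast, Theorem 5.1 allows nonisolated solutions and, under (b), dependent equalities.

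## 6. Further discussions and lower bounds

A *method* is any measurable rule, possibly randomized, that chooses points one after another and receives $f$ and $f'$ at each of them. It may know $m$, $n$ and all the bounds stated below, and its other computations are free. Its output counts as one of its points.

We use the bump $\beta(w):=(1-\|w\|^2)_+^2$. Both $\beta$ and $\nabla\beta$ vanish for $\|w\|\ge1$. Also $\beta(0)=1$, $\|\nabla\beta\|\le2$, and $\nabla\beta$ is $8$-Lipschitz.

**Theorem 6.1.** *There is an absolute constant $L_0$ with the following property. Fix $\nu\in(0,1]$, an integer $N\ge1$ and a method. In each case below there is a system (1.1) with $n-m=N+576N^5$, with $f$ monotone, $f'$ $(L_0,\nu)$-Hölder and $\|f(0)\|\le1$, that has a solution $x^*$ as stated. With probability at least $1/2$, all of the first $N$ points $x$ of the method satisfy the stated bound.*

(i) *For $m=4N$: $\ \|x^*\|=\|f_{\mathcal I}(x^*)\|_1=1$ and $r(x)\ge N^{-\gamma}/300$.*

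(ii) *For any prescribed $m\ge2$: $\ \|x^*\|\le\sqrt m$, $\|f_{\mathcal I}(x^*)\|_1\le m$ and $r(x)\ge N^{-\gamma-2/m}/1200$.*

By (i), the order $\varepsilon^{-1/\gamma}$ in Theorem 4.1(ii) is optimal. By (ii), no smaller exponent is valid for all $m$, even if the constant may depend arbitrarily on $m$.

**Proof.** *Part 1. Construction.* We choose $h\le1/2$ with $Nh^2\ge1/16$, and a set $\mathcal C\subset[-1,0]^m$ of at least $4N$ points at mutual distances at least $2h$.

- In case (i), take $h=1/2$ and the negatives of the coordinate vectors.
- In case (ii), take $2h=(4N)^{-1/m}$ and the grid of spacing $2h$ through the origin. Here $h^2\ge N^{-2/m}/16$.

In both cases it suffices to prove $r(x)\ge h^2N^{-\gamma}/75$.

Put $l:=n-m$, $\rho:=6N^{3/2}$ and $\sigma(t):=p(t-1)$. Then $\sigma$ and $\sigma'$ vanish for $t\le1$, and $\max\{0,t-3/2\}\le\sigma(t)\le|t|$. Define $P:\Re^l\to\Re^l$ by

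$$P(z):=z\ \text{ if }\|z\|\le\rho,\qquad P(z):=\Big(\frac{2\rho}{\|z\|}-\frac{\rho^2}{\|z\|^2}\Big)z\ \text{ otherwise}.$$

Thus $P(z)$ is a multiple of $z$ by a factor in $(0,1]$, and $\|P(z)\|\le2\rho$. For $\|z\|\ge\rho$, the symmetric matrix $P'(z)$ has this factor and $\rho^2/\|z\|^2$ as its eigenvalues, the latter in the direction $z$. Hence $\|P'\|\le1$, and $P'$ is Lipschitz with an absolute constant.

For orthonormal $u_1,\dots,u_{N+1}\in\Re^l$ and $c\in\mathcal C$, set

$$T(z):=\sum_{i=1}^N\sigma(\langle u_i,P(z)\rangle)\,u_{i+1},\qquad\theta:=\Big(\frac h{5N}\Big)^{2/(2+\nu)} .$$

Write $x=(w,y)\in\Re^m\times\Re^l$ and $z=y/\theta$, and define

$$f_{\mathcal I}(x):=w,\qquad f_{\mathcal E}(x):=\theta^{1+\nu}\Big[z-T(z)-3N\Big(1-\beta\Big(\frac{w-c}h\Big)\Big)u_1\Big]. \tag{6.1}$$

The point $x^*=(c,0)$ is a solution with the required norm and slack.

*Part 2. Smoothness and monotonicity.* We have $\|T'\|\le1$, and $T'$ is Lipschitz with an absolute constant. So the $y$-block $\theta^\nu(I-T'(y/\theta))$ of $f'_{\mathcal E}$ is $\nu$-Hölder with an absolute constant. Next,

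$$N(\theta/h)^{1+\nu}=\tfrac15(5Nh^{1+\nu})^{-\nu/(2+\nu)}\le\tfrac15(16/5)^{1/3}\le\tfrac13 .$$

Therefore the $w$-block is $(8,\nu)$-Hölder, and $\|f(0)\|\le3N\theta^{1+\nu}\le1$.

Consider a direction $(\xi,q)\in\Re^m\times\Re^l$, and let $q_1:=\langle u_1,q\rangle$. Since $T'(z)q$ is orthogonal to $u_1$,
$$\langle q,T'(z)q\rangle\le\|q\|(\|q\|^2-q_1^2)^{1/2}\le\|q\|^2-\tfrac12q_1^2 .$$
The quadratic form of $f'(x)$ in this direction is thus at least

$$\|\xi\|^2+\frac{\theta^\nu}2q_1^2-\frac{6N\theta^{1+\nu}}h\|\xi\||q_1|\ \ge\ \Big(1-\frac{18N^2\theta^{2+\nu}}{h^2}\Big)\|\xi\|^2=\frac7{25}\|\xi\|^2 .$$

So $f$ is monotone.

*Part 3. The residual.* We claim that

$$\|w-c\|\ge h\ \text{ and }\ \langle u_{N+1},P(z)\rangle\le1\quad\Longrightarrow\quad r(x)\ge\tfrac13\theta^{1+\nu}\sqrt N . \tag{6.2}$$

The last quantity equals $\frac13(h/5)^{(2+2\nu)/(2+\nu)}N^{-\gamma}$, which is at least $h^2N^{-\gamma}/75$.

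Suppose that (6.2) fails. Then $e:=z-T(z)-3Nu_1$ satisfies $\|e\|<\sqrt N/3$. Put $\zeta_i:=\langle u_i,z\rangle$ and $e_i:=\langle u_i,e\rangle$. We have $\sum_{i=1}^{N+1}|e_i|<N/2$ and

$$\zeta_1=3N+e_1,\qquad\zeta_{i+1}=\sigma(\langle u_i,P(z)\rangle)+e_{i+1}. \tag{6.3}$$

Hence $|\zeta_{i+1}|\le|\zeta_i|+|e_{i+1}|$, and so $|\zeta_i|\le7N/2$ for all $i$. The vectors $z$ and $e$ have the same component orthogonal to all the $u_i$. Thus
$$\|z\|\le\tfrac72N\sqrt{N+1}+\tfrac13\sqrt N\le\rho,$$
and $P(z)=z$. Now (6.3) and $\sigma(t)\ge t-3/2$ give $\zeta_{N+1}>3N-3N/2-N/2\ge1$. This contradiction proves (6.2).

*Part 4. The information available to the method.* Choose $c$ uniformly in $\mathcal C$ and, independently, a uniformly distributed orthonormal family $u_1,\dots,u_{N+1}$. Consider a simulated execution in which the $t$th point $(w^t,\theta z^t)$ is answered using (6.1), but with the $\beta$-term and the terms $i>t$ of $T$ deleted.

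The simulated execution does not depend on $c$. The open balls of radius $h$ about the points of $\mathcal C$ are disjoint. Hence, with probability at least $3/4$, we have $\|w^t-c\|\ge h$ for all $t\le N$.

The point $z^t$ depends only on $u_1,\dots,u_t$ and on the random choices of the method. Given these, each $u_i$ with $i>t$ is uniform on the unit sphere of a subspace of dimension $l-t$. Chebyshev's inequality gives

$$\Pr\{\langle u_i,P(z^t)\rangle>1\}\le\frac{4\rho^2}{l-N}=\frac1{4N^2}.$$

There are at most $N^2$ pairs with $1\le t<i\le N+1$. So, with probability at least $3/4$, we have $\langle u_i,P(z^t)\rangle\le1$ for all of them.

When both events occur, every deleted term vanishes together with its derivative at the point where it was deleted. By induction on $t$, the simulated execution is then the true execution on $f$, and (6.2) applies to its first $N$ points. This happens with probability at least $1/2$. By averaging, the same is true for some fixed choice of $c$ and the $u_i$. □

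The last theorem addresses two restrictions in Theorem 4.1(ii): the monotonicity of $f$, and the growth of the iterates like $1/\varepsilon$. Removing either one costs a number of evaluations exponential in $m$.

**Theorem 6.2.** *Fix $m\ge1$, $n=m+1$, $0<a\le1$ and a method. In each case below there is a system (1.1) with a $64a$-Lipschitz Jacobian and a solution $x^*$ such that $\|x^*\|\le2m$ and $\|f_{\mathcal I}(x^*)\|_1\le2m$. With probability at least $1/2$, the stated conclusion holds for the first $2^{m-1}$ points of the method.*

(i) *Condition (A) and Assumption 4.1 hold, and $\|(f'(x)+\mu I)^{-1}\|\le(1+8a)/\mu$ for all $x$ and $\mu>0$. Nevertheless, each of these points has $r(x)\ge a$.*

(ii) *The map $f$ is monotone, and each of these points with $r(x)\le a/2$ has $\|x\|\ge1/(8a)$.*

**Proof.** Write $x=(w,y)\in\Re^m\times\Re$, let $c\in\{-1,0\}^m$, and put $f_{\mathcal I}(x):=w$. In the two cases, respectively, define

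$$f_n(x):=a\big[1-2\beta(2(w-c))\big],\qquad f_n(x):=4a^2y-a\big[1-\beta(2(w-c))\big].$$

The Lipschitz bounds follow from that of $\nabla\beta$.

In case (i), $\|\nabla_wf_n\|\le8a$. The inverse of $f'(x)+\mu I$ is the sum of a diagonal matrix of norm $1/\mu$ and a block of norm at most $8a/\mu$. Choose $t>0$ with $\beta(2t\mathbf 1)=1/2$, and put $x^*:=(c-t\mathbf 1,0)$. Then $f_{\mathcal I}(x^*)<0$, $f_n(x^*)=0$ and $\nabla f_n(x^*)\ne0$, so Assumption 4.1 holds. The bounds on $x^*$ follow from $\|t\mathbf 1\|<1/2$.

In case (ii), $x^*:=(c,0)$ is a solution. The quadratic form of $f'(x)$ in a direction $(\xi,q)$ is at least $\|\xi\|^2-4a\|\xi\||q|+4a^2q^2\ge0$, so $f$ is monotone.

In both cases the conclusion holds at every point with $\|w-c\|\ge1/2$. Choose $c$ uniformly and simulate the method with the $\beta$-term deleted. Its first $2^{m-1}$ points meet at most half of the $2^m$ disjoint open balls of radius $1/2$ about the possible centers. The proof now ends as in Part 4 above. □

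## 7. Some final remarks

For monotone maps, we replaced the coercivity condition of [1] by solvability and proved that the residual tends to zero. For globally Hölder Jacobians, Algorithm 3.1 attains the optimal dimension-free order $\varepsilon^{-(4+2\nu)/(2+3\nu)}$ without knowing $\nu$ or any other constant. The same algorithm converges to a solution under Assumption 4.1, and has the fast local rates under the conditions of Theorem 5.1.

Under solvability alone we do not claim that the iterates are bounded. Theorem 6.1 lets the dimension grow with the number of evaluations, and for a fixed number of inequalities it leaves a gap of $2/m$ in the exponent of the rate. The exact exponent for each fixed $m$ remains open. We have not tested the algorithm numerically.
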